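# Beyond TwIST: Multi-Step Shrinkage/Thresholding with an Order-Optimal Convergence Rate for Every Injective Observation Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theorem for two-step iterative shrinkage/thresholding (TwIST) suggests that a least squares problem with a convex regularizer needs about $\sigma_1/\sigma_m$ denoising steps per digit of accuracy, where $\sigma_1\ge\dots\ge\sigma_m>0$ are the singular values of the observation operator $K$. Later algorithms guarantee this order. We show that, for each injective $K$ in finite dimension, the correct order is
$$N(K)=\min_{0\le k\le m/2}\max\{k,\ \sigma_{k+1}/\sigma_{m-k}\},$$
which can be polynomially smaller than both $\sigma_1/\sigma_m$ and $m$. A multi-step algorithm attains this order globally for every proper, lower semi-continuous, convex regularizer. It uses at most $2N(K)$ precomputed singular vectors. Each iteration requires one denoising step, at most three products by $K^TK$, and an auxiliary computation (essentially a centroid) whose cost is not counted. Conversely, in the worst case over regularizers, no deterministic algorithm that accesses the regularizer through denoising improves this asymptotic rate by more than a universal constant, even with complete knowledge of $K$.

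**Key Words:** Inverse problems, shrinkage/thresholding, convex regularization, convergence factor, cutting planes, lower bounds.

## I. INTRODUCTION

### A. Problem Formulation

A standard way to restore an image from linear observations $y$ is to minimize
$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\qquad x\in\mathbb R^m. \tag{1}$$
Throughout, $\lambda>0$ and the regularizer $\Phi$ is proper, lower semi-continuous, and convex. As in the main theorem of Bioucas-Dias and Figueiredo [1], $K$ is injective, so $f$ has a unique minimizer $\hat x$. We write $\xi_1=\sigma_m^2$, $\xi_m=\sigma_1^2$, and $\kappa=\xi_1/\xi_m$.

Iterative shrinkage/thresholding (IST) algorithms access $\Phi$ only by solving denoising problems. We ask how many of these are needed for a given $K$.

### B. Previous Algorithms

The basic IST algorithm [5] needs $O(\kappa^{-1})$ iterations per digit. TwIST was designed to have the convergence factor
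$$\hat\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},$$
which corresponds to $O(\kappa^{-1/2})$ iterations per digit. In [1, Theorem 4], however, $\hat\rho$ is only the spectral radius of the individual iteration matrices.

Accelerated proximal gradient methods do guarantee the order $\kappa^{-1/2}$ [17]. The recent Prox-ITEM and Prox-TMM algorithms [21] have the factor $1-\sqrt\kappa$, which is optimal among span-based methods for general smooth, strongly convex data terms. Peaceman–Rachford splitting attains $\hat\rho$, at the price of one linear system per iteration [8]. These bounds involve only the two extreme singular values. Center-of-gravity methods [16], [18] instead need $O(m)$ steps per digit.

When $\Phi=0$, conjugate gradients can be much faster than $\hat\rho$ suggests, because each large outlying eigenvalue costs only one extra iteration [2]. That argument uses polynomials in $K^TK$ and does not cover a nonlinear denoiser. One may put the outliers in a low-rank metric, but every proximal step then becomes an inner problem requiring repeated denoising [3]. Likewise, nesting a cutting-plane method and an accelerated method multiplies their iteration counts [9].

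Lower bounds for proximal oracles, such as those in [22], choose a hard instance whose dimension grows with the number of iterations. They do not determine the rate for a given $K$.

### C. Contributions

We determine the optimal convergence rate for every injective $K$, up to universal constants. It is governed by the *trimmed condition number*
$$N(K)=\min_{k\in\mathbb Z,\ 0\le k\le m/2}\ \max\Big\{k,\ \frac{\sigma_{k+1}}{\sigma_{m-k}}\Big\}. \tag{2}$$
The term $k=0$ is the quantity $\kappa^{-1/2}$ of [1], and $1\le N(K)\le\max\{1,m/2\}$.

First, we introduce a multi-step shrinkage/thresholding (MuST) algorithm that reaches relative error $\epsilon<1$ in $O(N(K)\log(2/(\kappa\epsilon)))$ denoising steps, for every $\Phi$ and every starting point. The costs of the outliers and of the remaining spectrum are thus added rather than multiplied. Second, we prove a matching bound on the asymptotic rate of all deterministic algorithms, with $K$ fixed and with no logarithmic loss. We know of no earlier result of either kind.

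These results count denoising steps and operator products. The constants are large, and when $N(K)$ is comparable to $\kappa^{-1/2}$ the bounds of [8], [21] are better by a constant factor.

Several ingredients are borrowed. The cutting inequality is that of projection-contraction methods [11], [20], and the quadratic model resembles quadratic averaging [6]. Centroids in margin-based mistake bounds, and the Gaussian change of measure, come from online learning [7], [12]. The lower bound uses a resisting oracle [16], a minimization argument patterned on [19], and the freezing of nearly tight constraints used in discrepancy theory [15].

### D. Summary of the Paper

Section II defines the optimal convergence factor, and Section III reviews TwIST. Section IV presents MuST and the main theorem. Section V gives examples. The appendices contain the proof of the main theorem.

## II. DENOISING AND CONVERGENCE FACTORS

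For $\tau>0$, the denoising function is $\Psi_\tau(z)=\arg\min_x\{\frac12\|x-z\|^2+\tau\Phi(x)\}$. It is characterized by
$$x=\Psi_\tau(z)\iff z-x\in\tau\,\partial\Phi(x). \tag{3}$$

A *denoising-based algorithm* is a deterministic procedure that knows $K$, $y$, $\lambda$, and a starting point $x_0$. It learns about $\Phi$ only by evaluating $\Psi_{\gamma\lambda}(z)$, with $z$ and $\gamma>0$ chosen adaptively. Its other computations are unrestricted.

Let $E_t(K)$ be the infimum of the numbers $E$ such that some algorithm of this kind, after $t$ evaluations, returns $x_t$ with $\|x_t-\hat x\|\le E\|x_0-\hat x\|$ for all $y,\lambda,x_0,\Phi$. The *optimal convergence factor* of $K$ is
$$\rho^*(K)=\limsup_{t\to\infty}E_t(K)^{1/t}.$$

## III. THE TWIST ALGORITHM

With $\Gamma(x)=\Psi_\lambda(x+K^T(y-Kx))$, TwIST sets $x_1=\Gamma(x_0)$ and
$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t). \tag{4}$$
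The relevant parts of [1, Theorem 4] are as follows.

*Theorem 1:* The stacked errors of (4) obey a linear recursion with iterate-dependent matrices. If $K$ is scaled so that $\xi_m\ge1$, the choice $\hat\alpha=1+\hat\rho^2$, $\hat\beta=2\hat\alpha/(\xi_1+\xi_m)$ gives each matrix the spectral radius $\hat\rho$. If instead $\xi_m<1$, $0<\alpha\le1$, and $0<\beta<2\alpha$, then $x_t\to\hat x$.

The statement about $\hat\rho$ cannot be turned into a convergence guarantee for (4). The following example is in the spirit of the heavy-ball cycle in [13].

*Proposition 1:* Let $K=\operatorname{diag}(1/5,1)$, $y=(57.1,0)$, $\lambda=34.5$, $\Phi=\|\cdot\|_1$, and $x_0=(48,0)$. Then TwIST with $(\hat\alpha,\hat\beta)$ does not converge.

*Proof:* Here $\hat\alpha=13/9$ and $\hat\beta=25/9$, and the second coordinate stays zero. In the first coordinate, $\Gamma$ soft-thresholds $0.96x+11.42$ at level $34.5$. Hence $\Gamma(48)=23$, $\Gamma(23)=0$, and $\Gamma(-52)=-4$. The recursion $9x_{t+1}=-4x_{t-1}-12x_t+25\Gamma(x_t)$ gives $48,23,-52,48,23,\dots$ ■

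## IV. MULTI-STEP IST (MUST)

### A. Motivation and Definition

We first separate a few troublesome directions from the rest. A splitting $K^TK=C+R$ into symmetric matrices is *admissible*, with parameters $(d,\mu,\nu)$, if
$$C\succeq\xi_1I,\qquad 0\preceq R\preceq\nu^2\mu I,\qquad \nu\ge1,\qquad \xi_1\le\mu\le\nu^2\mu\le\xi_m,$$
and $C$ acts as $\mu I$ on the orthogonal complement of a $d$-dimensional subspace $\mathcal U$.

To handle $R$, we add an auxiliary variable and work with $w=(x,p)\in\mathbb R^{2m}$. Put $J=(\mu R)^{1/2}$, $\gamma=1/(\nu\mu)$, and
$$H=\begin{bmatrix}C&0\\0&\mu I\end{bmatrix},\quad S=\begin{bmatrix}0&J\\-J&0\end{bmatrix},\quad G=I+\gamma H,\quad D=\gamma G^{-1}HG^{-1}.$$
Identify $\mathcal U$ with $\mathcal U\times\{0\}$, and let $\mathcal V$ be its orthogonal complement in $\mathbb R^{2m}$. Write $\|z\|_D^2=\langle z,Dz\rangle$, $\bar b=(K^Ty,0)$, and $\bar\Psi(x,p)=(\Psi_{\gamma\lambda}(x),p)$.

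For $z=Gw$, one IST step produces the vectors
$$r=\bar\Psi\big(w+\gamma(\bar b-(H+S)w)\big)-w,\qquad g(z)=r-\gamma G^{-1}Sr. \tag{5}$$
Appendix A shows that the target $\hat z=G(\hat x,J\hat x/\mu)$ satisfies
$$\langle g(z),\hat z-z\rangle\ \ge\ \tfrac14\|g(z)\|^2+\|\hat z-z\|_D^2. \tag{6}$$

Each IST step therefore yields a half-space that contains $\hat z$ with a margin. In $\mathcal U$ we exploit the small dimension, and in $\mathcal V$ we exploit the margin. A single log-concave density, which starts out uniform along $\mathcal U$ and Gaussian along $\mathcal V$, does both at once.

Call a point *deep* for a density if every closed half-space containing it has at least $1/3$ of the total mass. The centroid of an integrable log-concave density is deep, since Grünbaum's inequality gives the fraction $1/e$ for such densities [14].

**MuST.** Set $z_0=G(x_0,Jx_0/\mu)$ and $a=0$. For $t=0,1,\dots$:

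1. Compute $g_t=g(z_t)$.

2. Let $c_t$ minimize
$$Q_t(z)=\max_{0\le i\le t}\Big\{\|z-z_i\|_D^2+\tfrac14\|g_i\|^2-\langle g_i,z-z_i\rangle\Big\},$$
and put $\varepsilon_t=\sqrt{-Q_t(c_t)}$. The estimate $x_{t+1}$ is the first block of $G^{-1}c_t$. If $\varepsilon_t=0$, stop and keep this estimate, which is exact.

3. If $\varepsilon_t\le\varepsilon_a/2$, begin a new *stage* by setting $a=t$.

4. Let $U_a$ be the orthogonal projection onto $\mathcal U$ of $P_a$, where
$$P_j=\{z:\ \langle g_i,z-z_i\rangle\ge0\ \text{ and }\ \|z-c_i\|_D\le2\varepsilon_i\ \text{ for all } i\le j\}.$$
Put $s=\varepsilon_a/8$. Let $\mathcal N_a$ be the Gaussian density on $\mathcal V$ with covariance $s^2I$, centered at the $\mathcal V$-component $v_a$ of $c_a$. Choose $z_{t+1}$ to be a deep point of the log-concave function
$$\pi_t(z)=\mathbf 1_{U_a}(u)\,\mathcal N_a(v)\prod_{i=a+1}^{t}\exp\Big[-\Big(1-\frac{\langle g_i,z-z_i\rangle}{s\|g_i\|}\Big)_+\Big], \tag{7}$$
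where $z=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$.

### B. Convergence of MuST

*Theorem 2:* Let $K$ be injective and let $N=N(K)$.

(i) For every admissible splitting and all $y,\lambda,x_0,\Phi$, MuST satisfies
$$\|x_{t+1}-\hat x\|\le\frac{32}{\kappa^2}\exp\Big(-\frac{t}{6000\,(d+\nu)}\Big)\|x_0-\hat x\|,\qquad t\ge0. \tag{8}$$

(ii) There is an admissible splitting, built from at most $2N$ singular vectors of $K$, with $d+\nu\le3N$.

(iii) There are universal constants $N_0,C_0$ with the following property. Suppose $N\ge N_0$. For every denoising-based algorithm and all $y,\lambda,x_0,t$, there is a finite polyhedral convex $\Phi$ such that the output $x_t$ after $t$ evaluations differs from $\hat x$ and satisfies
$$\|x_t-\hat x\|\ge\frac1{2N}\exp\Big(-\frac{C_0\,t}{N}\Big)\|x_0-\hat x\|. \tag{9}$$

(iv) With $C_1=\max\{C_0,N_0\}$, every injective $K$ satisfies
$$\frac{1}{36000\,N(K)}\ \le\ 1-\rho^*(K)\ \le\ \frac{C_1}{N(K)}.$$

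Parts (i) and (ii) are proved in Appendix A, and parts (iii) and (iv) in Appendix B.

In contrast to the spectral radius in Theorem 1, (8) bounds the actual error from any starting point. Since $1-\hat\rho$ is of order $\sqrt\kappa$, part (iv) also shows that $\hat\rho$ has the optimal order exactly when $N(K)$ is comparable to $\kappa^{-1/2}$.

### C. Cost of an Iteration

Suppose that centroids are used in step 4. By induction, $c_t$ and $z_{t+1}$ lie in the affine space
$$z_0+\mathcal U+\operatorname{span}\{g_0,\dots,g_t\}.$$
Indeed, a displacement orthogonal to this space enters $Q_t$ and $P_t$ only through its squared norm, and enters $\pi_t$ only through a centered Gaussian factor. Steps 2–4 thus reduce to computations in dimension at most $d+t+1$.

The square root $J$ is never formed. Every second block that occurs has the form $Jh$ and can be stored as $h$, with $J(Jh)=\mu Rh$ and $\langle Jh,Jh'\rangle=\mu\langle h,Rh'\rangle$. Computing (5) takes two products by $R=K^TK-C$, and updating the inner products takes one more.

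The gap between $1/3$ and $1/e$ leaves room for approximating centroids by sampling, as in [4], [14]. We do not analyze the running time of these auxiliary computations.

### D. A Version Without Singular Vectors

If only the large singular values are trimmed, a randomized Nyström approximation [23] supplies the splitting from operator products.

*Corollary 1:* Let $2\le k\le m/2$, and suppose that $\xi_1$, $\xi_m$, and a bound $\bar\sigma\ge\sigma_{k+1}$ are known. With probability at least $0.9$, relative error $\epsilon<1$ is reached using a total of
$$O\big(k\log m+(k+\bar\sigma/\sigma_m)\log(2/(\kappa\epsilon))\big)$$
denoising steps and products by $K$ and $K^T$.

*Proof:* Let $F=(K^TK-\xi_1I)^{1/2}$, let $\Omega$ be an $m\times2k$ standard Gaussian matrix, and put $Y=F^{2j}\Omega$. Let $\Pi$ be the orthogonal projector onto the range of $FY$. By [10, Theorem 1.2],
$$\mathbb E\|(I-\Pi)F\|\le\big[1+4\sqrt{2m/(k-1)}\big]^{1/(2j+1)}\sigma_{k+1}(F).$$
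The right side is at most $2\bar\sigma$ for some $j=O(\log m)$. Set $C=\xi_1I+F\Pi F$ and $R=F(I-\Pi)F$. The matrix $F\Pi F=F^2Y(Y^TF^2Y)^\dagger Y^TF^2$ has rank at most $2k$ and is obtained from $O(k\log m)$ products.

By Markov's inequality, $\|R\|\le400\bar\sigma^2$ with probability at least $0.9$. On this event, apply Theorem 2 (i) with $\mu=\xi_1$ and $\nu^2\mu=\min\{400\bar\sigma^2,\xi_m\}$. ■

## V. EXAMPLES

*Power-law decay:* Let $\sigma_j=j^{-p}$ with $p>0$ fixed, a common model for smoothing operators. Balancing $k$ against $((m-k)/(k+1))^p$ gives $N(K)\asymp m^{p/(p+1)}$. Table I compares the resulting bounds. The nested bound is the minimum over $k$ of the product of $k+1$ and $\sigma_{k+1}/\sigma_{m-k}$.

TABLE I. ASYMPTOTIC ORDER OF THE NUMBER OF DENOISING STEPS PER DIGIT

| Bound | General $p$ | $p=1$ |
|---|---|---|
| IST | $m^{2p}$ | $m^2$ |
| Factor $\hat\rho$ [1], [8], or $1-\sqrt\kappa$ [21] | $m^p$ | $m$ |
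| Center of gravity | $m$ | $m$ |
| Nested, ignoring logarithms | $m^{\min(p,1)}$ | $m$ |
| Theorem 2, upper and lower | $m^{p/(p+1)}$ | $\sqrt m$ |

*Two singular values:* Let half of the singular values equal $1$ and the other half equal $\sqrt\kappa$. Then $N(K)=\min\{m/2,\kappa^{-1/2}\}$. Conjugate gradients would solve the unregularized problem in two steps. With an arbitrary regularizer, part (iv) shows that the order $\kappa^{-1/2}$ cannot be improved once $m\ge2\kappa^{-1/2}$.

## VI. CONCLUDING REMARKS

For an injective operator and an arbitrary convex regularizer, the optimal deterministic number of denoising steps per digit is asymptotically of order $N(K)$. This replaces the condition number in the TwIST theorem by a quantity that is sharp for each operator.

The regularizer in the lower bound is built against the algorithm, so a particular choice such as $\ell^1$ or total variation may allow faster convergence. It remains open whether the order $N(K)$ can be attained with small constants and an update as simple as that of TwIST.

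## APPENDIX A: PROOF OF THEOREM 2 (i) AND (ii)

### A.1. The Cutting Inequality

Let $M=H+S$, $\hat w=(\hat x,J\hat x/\mu)$, and $\bar\Phi(x,p)=\Phi(x)$. Since $J^2=\mu R$, optimality of $\hat x$ gives
$$\bar b-M\hat w=(K^T(y-K\hat x),0)\in\lambda\,\partial\bar\Phi(\hat w).$$
By (3) and (5), $\bar b-Mw-r/\gamma\in\lambda\,\partial\bar\Phi(w+r)$. With $e=\hat w-w$, monotonicity of $\partial\bar\Phi$ gives $\langle r-e,\gamma Me-r\rangle\ge0$. As $S$ is skew-symmetric, this reads
$$\langle(G-\gamma S)r,e\rangle\ge\|r\|^2+\gamma\langle He,e\rangle.$$
The left side is $\langle g(z),\hat z-z\rangle$, and the last term is $\|\hat z-z\|_D^2$. Since $\|\gamma S\|\le1$ and $G\succeq I$, we have $\|g(z)\|\le2\|r\|$. This proves (6).

The eigenvalues of $D$ are $\tau/(1+\tau)^2$, where $\tau\in[\kappa,1/\kappa]$ runs over the eigenvalues of $\gamma H$. Both $\mathcal U$ and $\mathcal V$ are invariant, and $\tau=1/\nu$ on $\mathcal V$. Hence
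$$\frac\kappa4I\preceq D\preceq\frac14I,\qquad \|u+v\|_D^2\ge\frac{\|v\|^2}{4\nu}\quad(u\in\mathcal U,\ v\in\mathcal V). \tag{10}$$

### A.2. Preliminary Results

By (6), $Q_t(\hat z)\le0$. Thus $\varepsilon_t$ is well defined, and it is nonincreasing in $t$. Since $Q_t-\|\cdot\|_D^2$ is convex,
$$Q_i(z)\ge-\varepsilon_i^2+\|z-c_i\|_D^2.$$
For $i\le t$ we have $Q_i(c_t)\le Q_t(c_t)\le0$. Therefore
$$\|\hat z-c_t\|_D\le\varepsilon_t,\qquad\|c_t-c_i\|_D\le\varepsilon_i. \tag{11}$$
In particular, $\varepsilon_t=0$ implies $x_{t+1}=\hat x$. Assume from now on that $\varepsilon_t>0$.

The definition of $Q_t$ gives
$$\langle g_i,c_t-z_i\rangle\ge\varepsilon_t^2+\tfrac14\|g_i\|^2\ge\varepsilon_t\|g_i\|,\qquad i\le t, \tag{12}$$
and the first inequality shows that $g_i\ne0$. By (10)–(12), the compact convex set $P_t$ contains the Euclidean ball of radius $\varepsilon_t$ around $c_t$. So (7) has positive finite mass, and the algorithm is well defined.

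Let $V_t$ be the $d$-dimensional volume of the projection of $P_t$ onto $\mathcal U$, with $V_t=1$ if $d=0$. It is nonincreasing in $t$. By (10), $P_0$ lies in a ball of radius $4\varepsilon_0/\sqrt\kappa$, so
$$\log\frac{V_0}{V_t}\le d\Lambda_t,\qquad\text{where }\ \Lambda_t=\log\frac{4\varepsilon_0}{\sqrt\kappa\,\varepsilon_t}. \tag{13}$$

*Lemma 1:* If a stage begins at time $a$, and $t\ge a$ satisfies $\varepsilon_t>\varepsilon_a/2$, then
$$t-a\le4096\,\nu+8d\log2+8\log(V_a/V_t).$$

*Proof:* Let $Z_j=\int\pi_j$ for $a\le j\le t$, so that $Z_a=V_a$. The factor that turns $\pi_{j-1}$ into $\pi_j$ is at most $1$ everywhere. It is at most $1/e$ on the half-space $\langle g_j,z-z_j\rangle\le0$. Since $z_j$ is deep,
$$Z_t\le\big(1-\tfrac13(1-e^{-1})\big)^{t-a}V_a\le e^{-0.23(t-a)}V_a. \tag{14}$$

For a lower bound, consider $P'=\frac12(c_t+P_t)\subset P_t\subset P_a$. Its projection onto $\mathcal U$ lies in $U_a$ and has volume $2^{-d}V_t$. Fix $u$ in this projection, and choose $v$ with $z=u+v\in P'$. By (12),
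$$\frac{\langle g_i,z-z_i\rangle}{\|g_i\|}\ge\frac{\varepsilon_t}2\ge2s\qquad(i\le t).$$
By (10) and $z\in P_a$,
$$\frac{\|v-v_a\|^2}{2s^2}\le\frac{16\nu\varepsilon_a^2}{2s^2}=512\,\nu.$$

Let $\chi$ be a standard Gaussian vector in $\mathcal V$. Substituting $v'=v+s\chi$ and applying Jensen's inequality gives
$$
\begin{aligned}
\int_{\mathcal V}\pi_t(u+v')\,dv'
&\ge\mathbb E\exp\Big[-512\nu-\frac{\langle\chi,v-v_a\rangle}{s}-\sum_{i=a+1}^t\Big(-1-\frac{\langle g_i,\chi\rangle}{\|g_i\|}\Big)_+\Big]\\
&\ge\exp\big[-512\nu-0.09(t-a)\big].
\end{aligned}
$$
Here we used $\mathbb E(X-1)_+<0.09$ for a centered Gaussian $X$ of variance at most one. Integrating over $u$ yields
$$Z_t\ge2^{-d}V_t\,e^{-512\nu-0.09(t-a)}.$$
Comparing with (14), and using $0.23-0.09>1/8$, proves the lemma. ■

### A.3. Proof of Theorem 2 (i)

Each completed stage at least halves $\varepsilon$. So at most $1+\log_2(\varepsilon_0/\varepsilon_t)\le\Lambda_t/\log2$ stages have begun by time $t$. Apply Lemma 1 to the current stage at time $t$, and to each earlier stage one step before the next begins. Summing, and using the monotonicity of $V$ together with (13),
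$$t\le\frac{\Lambda_t}{\log2}\,(1+4096\nu+8d\log2)+8d\Lambda_t\le6000(d+\nu)\Lambda_t.$$
Equivalently,
$$\varepsilon_t\le4\kappa^{-1/2}\varepsilon_0\exp\Big(-\frac t{6000(d+\nu)}\Big). \tag{15}$$

It remains to convert to errors in $x$. Minimizing $Q_0$ and using (10) gives $\varepsilon_0^2\le\|g_0\|^2/\kappa$. Inequality (6) gives $\|g_0\|\le4\|\hat z-z_0\|$. The choice of $z_0$ gives $\|\hat z-z_0\|_D^2=\gamma\|K(\hat x-x_0)\|^2$. Together with (10), these imply
$$\varepsilon_0^2\le64\kappa^{-2}\gamma\xi_m\|x_0-\hat x\|^2.$$
Finally, (11) and $C\succeq\xi_1I$ imply $\gamma\xi_1\|x_{t+1}-\hat x\|^2\le\varepsilon_t^2$. Substituting both bounds in (15) proves (8). ■

### A.4. Proof of Theorem 2 (ii)

Let $k$ attain the minimum in (2). If $k<m/2$, let $\mathcal U$ be spanned by the first $k$ and the last $k$ right singular vectors. Put $\mu=\sigma_{m-k}^2$ and $\nu=\sigma_{k+1}/\sigma_{m-k}$. Let $C$ equal $K^TK$ on $\mathcal U$ and $\mu I$ on its orthogonal complement.

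If $k=m/2$, take $\mathcal U=\mathbb R^m$, $C=K^TK$, $\mu=\xi_1$, and $\nu=1$. In both cases the splitting is admissible, $d=2k\le2N$, and $\nu\le N$. ■

## APPENDIX B: PROOF OF THEOREM 2 (iii) AND (iv)

We answer the algorithm's queries while maintaining a candidate minimizer that is strictly compatible with all the answers. Lemma 2 moves the candidate, and Lemma 3 produces the next answer. The auxiliary notation is local to this appendix.

### B.1. Preliminary Results

Let $n=\lfloor N\rfloor$, which we may assume exceeds any given universal constant. Taking $k=n-1$ in (2) shows that $\sigma_n/\sigma_{m-n+1}\ge n$.

Multiplying $K$ and $y$ by a positive number, and $\lambda$ by its square, changes neither $\hat x$ nor the available denoising functions. We may therefore assume $\sigma_n\sigma_{m-n+1}=1$. Then $A=K^TK$ has orthogonal invariant subspaces $X_1,X_2$ of dimension $n$ with
$$A\succeq nI\ \text{ on }X_1,\qquad A\preceq n^{-1}I\ \text{ on }X_2.$$
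For $i=1,2$, let $\Pi_i$ be the orthogonal projector onto $X_i$, and fix a linear isometry $T_i:\mathbb R^n\to X_i$. Define
$$|e|_i^2=\|\Pi_ie\|^2+\tfrac1n\|\Pi_{3-i}e\|^2,\qquad\psi_{i,h}(e)=h\sqrt{h^2+|e|_i^2}\quad(h>0),$$
and let $\langle\cdot,\cdot\rangle_i$ be the bilinear form of $|\cdot|_i$. The function $\psi_{i,h}$ is smooth and convex, and
$$\|\nabla\psi_{i,h}(e)\|\le h,\qquad\psi_{i,h}(e)-\langle\nabla\psi_{i,h}(e),e\rangle\le h^2. \tag{16}$$

A *transcript* is a finite list of triples $(u_j,s_j,\varphi_j)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$. It is *consistent* if $\varphi_l\ge\varphi_j+\langle s_j,u_l-u_j\rangle$ for all $j,l$. For a nonempty consistent transcript, the function
$$\lambda\Phi(x)=\max_j\{\varphi_j+\langle s_j,x-u_j\rangle\} \tag{17}$$
has the subgradient $s_j$ at $u_j$. By (3), $\Psi_{\gamma\lambda}(u_j+\gamma s_j)=u_j$ for every $\gamma>0$.

For a candidate $c$, put $s(c)=K^T(y-Kc)$ and $\varphi(c)=-\frac12\|y-Kc\|^2$. Describe each triple relative to $c$ by
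$$p_j=u_j-c,\qquad q_j=s_j-s(c),$$
$$a_j=\varphi_j-\varphi(c)-\langle s(c),p_j\rangle,\qquad b_j=\langle p_j,q_j\rangle-a_j.$$
Consistency is then equivalent to
$$a_l+b_j\ge\langle p_l,q_j\rangle\quad\text{for all }j,l. \tag{18}$$
If all $a_j,b_j$ are nonnegative, the triple $(c,s(c),\varphi(c))$ can be appended to a consistent transcript. With the resulting regularizer (17), $c$ is the minimizer of $f$.

Call $(a_j,p_j)$ a *constraint of type 1* and $(b_j,-q_j)$ a *constraint of type 2*. Suppose that $c$ moves to $c+\delta$, and write $\delta_1=A\delta$, $\delta_2=\delta$. Direct expansion shows that a constraint $(a,e)$ of type $i$ becomes
$$a'=a+\langle\delta_i,e\rangle-\tfrac12\langle\delta_1,\delta_2\rangle,\qquad e'=e-\delta_{3-i}. \tag{19}$$

The *load* of a constraint $(a,e)$ of type $i$ at scale $h$ is $r=\psi_{i,h}(e)^2/a^2$. Put $\vartheta=2^{-14}$. A consistent transcript is *safe for* $(c,h)$ if every constraint satisfies $a\ge\psi_{i,h}(e)$ and the sum $L$ of the loads is at most $\vartheta n$.

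Moves are parametrized by $\omega\in\mathbb R^n$ through
$$\delta=7h\,(A^{-1}T_1\omega+T_2\omega),\qquad w=T_2\omega-T_1\omega. \tag{20}$$
For $\|\omega\|=1$, the spectral bounds on $X_1$ and $X_2$ give $\|w\|^2=2$, $7h\le\|\delta\|\le8h$, and
$$\langle\delta_1,\delta_2\rangle\le\frac{98h^2}n,\qquad|\delta_{3-i}|_i^2\le\frac{98h^2}n, \tag{21}$$
$$\langle\delta,w\rangle\ge7h(1-1/n),\qquad\langle-A\delta,w\rangle\ge7h(1-1/n). \tag{22}$$

### B.2. Moving the Candidate

*Lemma 2:* There is a universal constant $C_2\ge2$ such that the following holds for all sufficiently large $n$. Let a transcript be safe for $(c,h)$, let $\zeta\in\mathbb R^m$, and put $h'=e^{-C_2/n}h$. Then there is a unit vector $\omega$ with $\langle\zeta,w\rangle=0$ such that, after the move (20), every constraint satisfies
$$a'\ge\psi_{i,h'}(e')+h|\langle e,w\rangle|, \tag{23}$$
and the new loads at scale $h'$ sum to at most $\vartheta n-2$. The same conclusions hold for $-\omega$.

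*Proof:* To each constraint associate three linear forms in $\omega$:
$$\ell_1=\frac{\langle\delta_i,e\rangle}a,\qquad\ell_2=\frac{2\langle e,\delta_{3-i}\rangle_i}{h^2+|e|_i^2},\qquad\ell_3=\frac{h\langle e,w\rangle}a.$$
Since $h|e|_i/a\le\sqrt r$, the Cauchy–Schwarz inequality and (21) bound their norms by
$$\|\ell_1\|\le8\sqrt r,\qquad\|\ell_2\|\le10/\sqrt n,\qquad\|\ell_3\|\le\sqrt{2nr}.$$
For unit $\omega$, (19), (21), and $a\ge h^2$ give
$$a'\ge a\Big(1+\ell_1-\frac{49}n\Big),\qquad\psi_{i,h'}(e')^2\le\Big(\frac{h'}h\Big)^2a^2r\Big(1-\ell_2+\frac{98}n\Big). \tag{24}$$

*Choice of a subspace.* Call a constraint *heavy* if $r\ge2^{-10}$, and *light* otherwise. There are at most $n/16$ heavy constraints. Impose $\ell_1=\ell_2=\ell_3=0$ for each of them. Impose also
$$\langle\zeta,w\rangle=0,\qquad\sum r\,(2\ell_1+\ell_2)=0, \tag{25}$$
where sums run over all constraints.

Since $r\le1$, the quadratic forms $\sum r\ell_1^2$ and $\sum\ell_3^2$ have traces at most $64L$ and $2nL$. A positive semi-definite form on $\mathbb R^n$ has at most $n/4$ eigenvalues exceeding $4/n$ times its trace. Hence, on a subspace of codimension at most $n/2$,
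$$\sum r\ell_1^2\le\frac{256L}n\|\omega\|^2,\qquad\sum\ell_3^2\le8\vartheta n\|\omega\|^2. \tag{26}$$
All these conditions hold on a subspace $W$ of dimension at least $n/2-3n/16-2\ge n/4$.

*Choice of $\omega$.* Consider the symmetric polyhedron
$$\{\omega\in W:\ |\ell_3(\omega)|\le\tfrac12\text{ for every constraint}\}.$$
If it is unbounded, it contains a unit vector. Otherwise it has a vertex, at which at least $n/4$ constraints are active. At that vertex, (26) gives $n/16\le8\vartheta n\|\omega\|^2$, so $\|\omega\|\ge1$. In either case the polyhedron contains a unit vector, which we take as $\omega$. All the requirements are unchanged when $\omega$ is replaced by $-\omega$.

*The new loads.* Every constraint now has $|\ell_1|\le1/4$ and $\ell_2^2\le100/n$. For large $n$, (24) shows that $a'>0$. Taylor's formula applied to (24) gives, with a universal constant $C_3$,
$$r'\le(h'/h)^2\,r\,\big[1-2\ell_1-\ell_2+C_3(\ell_1^2+1/n)\big]. \tag{27}$$
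Sum (27), use (25) and (26), and set $C_2=257C_3/2+2/\vartheta$. For $n\ge4/\vartheta$,
$$\sum r'\le e^{-2C_2/n}\Big(1+\frac{257C_3}n\Big)L\le e^{-4/(\vartheta n)}\,\vartheta n\le\vartheta n-2.$$

*Verification of (23).* For a heavy constraint, $\langle e,w\rangle=0$ and (27) gives $r'\le r\le1$, which is (23). For a light constraint and large $n$, (24) gives $\psi_{i,h'}(e')\le a/16$ and $a'\ge9a/16$. Since $h|\langle e,w\rangle|\le a/2$, (23) follows. ■

### B.3. Answering a Query

*Lemma 3:* Let a transcript be safe for $(c,h)$, and let $z\in\mathbb R^m$ and $\gamma>0$. Apply Lemma 2 with $\zeta=z-c-\gamma s(c)$. Then a triple $(u,s,\varphi)$ with $u+\gamma s=z$ can be appended so that the transcript is safe for $(c+\delta,h')$.

*Proof:* Primes denote coordinates relative to $c+\delta$. Thus $p'_j=p_j-\delta$, $q'_j=q_j+A\delta$, and $\zeta'=\zeta-\delta+\gamma A\delta$. Write $\psi_i=\psi_{i,h'}$, and define
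$$F_1(p)=\max\Big\{\psi_1(p),\ \max_j\big[\langle p,q'_j\rangle-b'_j\big]\Big\},$$
$$F_2(q)=\max\Big\{\psi_2(q),\ \max_l\big[\langle p'_l,q\rangle-a'_l\big]\Big\}.$$
It suffices to find $p,q$ with
$$p+\gamma q=\zeta',\qquad\Delta:=F_1(p)+F_2(q)-\langle p,q\rangle\le0. \tag{28}$$
Indeed, the triple with relative coordinates $p$, $q$, $a=F_1(p)$, and $b=\langle p,q\rangle-a\ge F_2(q)$ then preserves (18). It adds two constraints with positive first entries and loads at most one, so the transcript is safe by Lemma 2.

On the affine set $p+\gamma q=\zeta'$, we have $-\langle p,q\rangle=\gamma\|q\|^2-\langle\zeta',q\rangle$. Hence $\Delta$ is convex and coercive there. At its minimizer there are $g\in\partial F_1(p)$ and $v\in\partial F_2(q)$ with
$$v-p=\gamma(g-q). \tag{29}$$
Write these subgradients as convex combinations of the gradients of active pieces:
$$g=\theta_0g_0+\sum_j\theta_jq'_j,\qquad v=\eta_0v_0+\sum_l\eta_lp'_l,$$
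where $g_0=\nabla\psi_1(p)$, $v_0=\nabla\psi_2(q)$, and $j,l\ge1$ index the old triples. Put
$$k_1=\psi_1(p)-\langle g_0,p\rangle,\qquad k_2=\psi_2(q)-\langle v_0,q\rangle,\qquad B=v+\gamma g-\zeta'.$$

By (29), $B=2(v-p)$, and therefore
$$\langle g,p\rangle+\langle v,q\rangle-\langle p,q\rangle=\langle g,v\rangle-\langle g-q,v-p\rangle=\langle g,v\rangle-\frac{\|B\|^2}{4\gamma}.$$
Expressing $F_1(p)$ and $F_2(q)$ through their active pieces and expanding, we obtain
$$
\begin{aligned}
\Delta+\frac{\|B\|^2}{4\gamma}={}&\theta_0\eta_0\big(\langle g_0,v_0\rangle+k_1+k_2\big)+\sum_{j,l}\theta_j\eta_l\big(\langle p'_l,q'_j\rangle-a'_l-b'_j\big)\\
&+\theta_0\sum_l\eta_l\big(k_1+\langle g_0,p'_l\rangle-a'_l\big)+\eta_0\sum_j\theta_j\big(k_2+\langle v_0,q'_j\rangle-b'_j\big).
\end{aligned}
$$
The first term is at most $3h^2\theta_0\eta_0$ by (16), and the double sum is nonpositive by (18). By convexity, $k_1+\langle g_0,p'_l\rangle\le\psi_1(p'_l)$ and $k_2+\langle v_0,q'_j\rangle\le\psi_2(q'_j)$. So (23) gives
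$$\Delta+\frac{\|B\|^2}{4\gamma}\le3h^2\theta_0\eta_0-\Xi, \tag{30}$$
where
$$\Xi=h\theta_0\sum_l\eta_l|\langle p_l,w\rangle|+h\eta_0\sum_j\theta_j|\langle q_j,w\rangle|.$$

We now bound $\|B\|$ from below. In the old coordinates,
$$B=\eta_0(v_0+\delta)+\gamma\theta_0(g_0-A\delta)+\sum_l\eta_lp_l+\gamma\sum_j\theta_jq_j-\zeta.$$
By (16) and (22), both $\langle v_0+\delta,w\rangle$ and $\langle g_0-A\delta,w\rangle$ are at least $(7-7/n-\sqrt2)h$, which is at least $5h$ for $n\ge12$.

Let $\tau=\min\{\theta_0,\eta_0/\gamma\}$. Then $\tau\le\theta_0$, $\gamma\tau\le\eta_0$, and $\tau(\eta_0+\gamma\theta_0)\ge\theta_0\eta_0$. Using $\|B-2\gamma\tau hw\|^2\ge0$ and $\langle\zeta,w\rangle=0$,
$$\frac{\|B\|^2}{4\gamma}\ge\tau h\langle B,w\rangle-2\gamma\tau^2h^2\ge5h^2\theta_0\eta_0-\Xi-2h^2\theta_0\eta_0.$$
Together with (30), this gives $\Delta\le0$, which proves (28). ■

### B.4. Proof of Theorem 2 (iii)

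The empty transcript is safe for $c_0=x_0$ and $h_0=1$. Answer each query $(z,\gamma)$ with the point $u$ supplied by Lemma 3. After $t$ queries, the transcript is safe for some $(c_t,h_t)$ with $h_t=e^{-C_2t/n}$, and the algorithm returns $x_t$.

Apply Lemma 2 once more, with $\zeta=0$. Each of the two candidates $c_t\pm\delta$ makes all $a_j,b_j$ positive. By Section B.1, there are two finite polyhedral regularizers that reproduce all the answers and have the minimizers $c_t+\delta$ and $c_t-\delta$, respectively. The algorithm returns the same $x_t$ for both. For at least one of them,
$$\|x_t-\hat x\|\ge\|\delta\|\ge7h_t.$$
For both,
$$\|x_0-\hat x\|\le8\sum_{j\ge0}e^{-C_2j/n}\le8(1+n/C_2)\le8n.$$
Since $N/2\le n\le N$, (9) follows with $C_0=2C_2$. ■

### B.5. Proof of Theorem 2 (iv)

MuST with centroids is a denoising-based algorithm. Parts (i) and (ii) give $\rho^*(K)\le e^{-1/(18000N)}$, and the lower estimate follows from $1-e^{-x}\ge x/2$ on $[0,1]$.

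If $N\ge N_0$, part (iii) gives $\rho^*(K)\ge e^{-C_0/N}\ge1-C_0/N$. If $N<N_0$, then $1-\rho^*(K)\le1\le N_0/N$. ■
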